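\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\rev}[1]{\overleftarrow{#1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}

\begin{document}

\title{On a Time-Symmetrized Pearson's Type Test in Autoregression with Outliers: Level for Any Intensity and Optimal Power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}

We test normality of the innovations of a stationary AR($p$) model with unknown parameters from contaminated observations. Boldin's symmetrized Pearson test allows i.i.d.\ additive outliers of intensity $\gamma n^{-1/2}$, and its limiting level is close to the nominal one when $\gamma$ is small. We symmetrize in time instead, comparing the cell counts of forward and backward residuals. The contamination may be any short-memory scheme with no preferred direction of time, so outliers may replace the data, come in patches and depend on the process. For every such scheme, whatever its intensity, the level of the test differs from the nominal one by $O(\exp(-cn^{1/4}))$. If the autoregression coefficients are not all zero and the intensity tends to zero at any rate, the null limit of the statistic is central chi-square and the local power does not depend on the contamination. We find the power envelope of the problem and prove that the test is asymptotically maximin. A companion test detects non-normality at the rate $n^{-1/2}$ under any proportion of additive outliers.

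\section{Introduction and statement of the problem}

Least squares procedures in autoregression owe their optimality to Gaussian innovations, see \cite{And,BD}. One therefore wants a test of the Gaussian assumption, and one that is not misled by gross errors in the data.

Let $p\ge1$ and let $\{v_t\}$ be the stationary solution of
\begin{equation}\label{ar}
v_t=\beta_1v_{t-1}+\dots+\beta_pv_{t-p}+\nu+\e_t,\qquad t\in\mathbb Z .
\end{equation}
The $\e_t$ are i.i.d.\ with unknown distribution function (d.f.) $G$, zero mean and finite positive variance. The parameters $\nu$ and $\bm\beta=(\beta_1,\dots,\beta_p)^T$ are unknown, and $Q(z)=1-\beta_1z-\dots-\beta_pz^p$ has no zeros in $|z|\le1$. With $\Phi$ the standard normal d.f., the hypothesis is
$$
H_\Phi\colon\quad G(x)=\Phi(x/\theta)\ \text{ for some }\theta>0 .
$$
In the local form of the contamination model of Martin and Yohai \cite{MY} one observes
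\begin{equation}\label{ao}
y_t=v_t+z_t\xi_t,\qquad \Prob(z_t=1)=1-\Prob(z_t=0)=\gamma_n=\min(1,\gamma n^{-1/2}).
\end{equation}
Here $\{z_t\}$ and $\{\xi_t\}$ are i.i.d.\ sequences, independent of each other and of $\{v_t\}$, and the law $\Pi$ of $\xi_t$ is arbitrary.

For $\nu=0$, Pearson's type tests in the model \eqref{ar}--\eqref{ao} were studied in \cite{BP,B20}. For unknown $\nu$, Boldin \cite{B1} symmetrized the empirical distribution function (e.d.f.) of the residuals about the origin. His main result, Theorem 2.2 of \cite{B1}, says that under $H_\Phi$, uniformly in $\gamma\le\Gamma<\infty$, the resulting statistic is asymptotically noncentral chi-square. The noncentrality is $\gamma^2$ times a bounded function of $\Pi$. So the limiting level $\alpha(\gamma,\Pi)$ in general exceeds the nominal level $\alpha$, but
\begin{equation}\label{qual}
\sup_\Pi|\alpha(\gamma,\Pi)-\alpha|\to0,\qquad\gamma\to0 .
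\end{equation}
Local power and the underlying expansions were obtained in \cite{B2,B3,B23}. In all these papers the outliers are additive, i.i.d., independent of the process and of intensity $O(n^{-1/2})$, and robustness is understood as in \eqref{qual}.

Our aim is to remove the distortion of the level together with these restrictions on the outliers. For a stationary sequence $X$, let $b_X(k)$ be its coefficient of absolute regularity. This is the total variation distance between the joint law of $(X_t)_{t\le0}$, $(X_t)_{t\ge k}$ and the product of their laws. We observe $y_1,\dots,y_n$, produced by a \emph{scheme of memory} $r\in\mathbb N$:
\begin{equation}\label{scheme}
y_t=K(v_{t-r},\dots,v_{t+r};\eta_t),\qquad b_\eta(k)\le e^{1-k/r}.
\end{equation}
Here $K$ is measurable, and $\{\eta_t\}$ is a stationary sequence in a standard Borel space, independent of $\{\e_t\}$. The scheme is unknown and may change with $n$.

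An arrow denotes reversal: $\rev a_t=a_{-t}$ for a sequence, and the reverse order of coordinates for a vector. Let $K[a]$ be the output of \eqref{scheme} when $v$ is replaced by a nonrandom sequence $a$. The scheme is \emph{reversible} if $K[\rev a]$ and $\rev{K[a]}$ have the same law for every $a$. Its \emph{intensity} is $\Prob(y_0\ne v_0)$, computed under $H_\Phi$ at the true parameters. Let $\K_r(\pi)$ be the class of reversible schemes of memory $r$ and intensity at most $\pi$, and put $\K_r=\K_r(1)$.

Every scheme $y_t=K(v_t;\eta_t)$ in which $\rev\eta$ has the law of $\eta$ is reversible. The class therefore contains:
\begin{itemize}
\item the model \eqref{ao}, with any $\gamma_n\in[0,1]$ and any $\Pi$;
\item replacement outliers $y_t=(1-z_t)v_t+z_t\xi_t$;
\item patches of outliers, where $z_t$ is an ergodic two-state Markov chain;
\item errors whose probability and size depend on $v_t$, including censoring and rounding.
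\end{itemize}

A stationary Gaussian sequence is reversible in time, and such contamination leaves it reversible. Accordingly we symmetrize Pearson's statistic in time rather than in space. The resulting test keeps its level over the whole of $\K_r$, with an explicit finite-sample error. If the intensity tends to zero, however slowly, contamination affects neither the limit law of the statistic nor the local power. This power cannot be improved, and if irreversible schemes are admitted, no test has nontrivial local power.

Several ingredients are known. The link between normality and reversibility of linear processes is due to Weiss \cite{W}, and tests of reversibility were proposed, for example, in \cite{RR,CCK}. Forward and backward residuals were compared in \cite{HL} in order to find the direction of a time series. Randomization by reversing blocks appears in Bhandari \cite{Bh}, where it is exact for independent blocks; see \cite{CRS} for randomization under approximate symmetry. What we add is the solution of the robust testing problem by these means, with the local theory under contamination, the least favourable contamination and the optimality of the test.

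The results are stated in Section 2, the main ones being Theorems \ref{main} and \ref{opt}. They are proved in Section 3.

\section{Main results}

\subsection{Stochastic expansion of the residual e.d.f.}

We treat the hypothesis and local alternatives together. Let $h$ be bounded below, with $\int h\,d\Phi=0$ and $\int x^2|h|\,d\Phi<\infty$. For small $\tau\ge0$ consider
$$
H(\tau,h)\colon\quad \e_t/\theta\ \text{ has the law }\ (1+\tau h)\,d\Phi .
$$
Put $H_{1n}(h)=H(n^{-1/2},h)$, so that $H_{1n}(0)$ is $H_\Phi$. This covers the mixtures $(1-\rho n^{-1/2})\Phi(x/\theta)+\rho n^{-1/2}H(x)$ of \cite{B2,B23}, for every $H$ with a density and finite variance. We do not require $\int xh\,d\Phi=0$, since a mean of the innovations only changes $\nu$. Expectations under $H(\tau,h)$ and $H_\Phi$ are written $\E_\tau$ and $\E_0$.

Put $\mu=\nu/Q(1)$ and $\vartheta_0=(\mu,\bm\beta,\theta)$. For $\vartheta=(\mu',\bm\beta',\theta')$ and $a=(a_0,\dots,a_p)$ let
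$$
e(a;\vartheta)=\frac1{\theta'}\Big[a_p-\mu'-\sum_{j=1}^p\beta'_j(a_{p-j}-\mu')\Big].
$$
Let $V_t=(v_{t-p},\dots,v_t)$ and $Y_t=(y_{t-p},\dots,y_t)$. The forward and backward innovations are
$$
e_t=e(V_t;\vartheta_0)=\e_t/\theta,\qquad e_t^*=e(\rev{V_t};\vartheta_0)=\sum_{j\ge0}c_je_{t-j},
$$
where $\sum_jc_jz^j=z^pQ(1/z)/Q(z)$. This function has modulus one on the unit circle and equals one at $z=1$. Hence under $H_\Phi$ the $e_t^*$ are also i.i.d.\ standard normal, and the numbers $\kappa_k=\sum_jc_j^k$ satisfy $\kappa_1=\kappa_2=1$. If $\bm\beta\ne0$, then
\begin{equation}\label{kappa}
c_*:=\max_j|c_j|<1,\qquad|\kappa_k|\le c_*^{k-2}<1\quad(k\ge3).
\end{equation}
Indeed, $c_*=1$ would give $z^pQ(1/z)=\pm z^jQ(z)$, and the reciprocal of a zero of $Q$ would again be a zero of $Q$.

Choose integers $n_0,g,\ell$, depending on $n$, such that
$$
n_0\to\infty,\quad n_0=o(n),\quad g/\ln n\to\infty,\quad g=o(\ell),\quad\ell=o(n^{1/2}).
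$$
For instance, round up $n^{1/2}$, $n^{1/4}$ and $n^{1/3}$. From $y_1,\dots,y_{n_0}$ compute a pilot estimator $\hat\vartheta_n$ of $\vartheta_0$. Divide the rest of the sample into $N=\lfloor(n-n_0)/(g+\ell+p)\rfloor$ blocks of length $\ell+p$, each preceded by a gap of length $g$. Let $J_i$ be the last $\ell$ time points of block $i$, and $J=\bigcup_iJ_i$. Then $|J|=N\ell\sim n$. The forward and backward residuals are
$$
\hat e_t=e(Y_t;\hat\vartheta_n),\qquad\hat e_t^*=e(\rev{Y_t};\hat\vartheta_n),\qquad t\in J .
$$
Denote by $\hat G_n,\hat G_n^*,G_n,G_n^*$ the e.d.f.'s of $\hat e_t,\hat e_t^*,e_t,e_t^*$ over $t\in J$.

\medskip\noindent
\textbf{Condition (C).} The memory $r$ is fixed, $\pi_n\to0$, and under $H_{1n}(h)$ the estimator $\hat\vartheta_n$ tends to $\vartheta_0$ in probability, uniformly over $\K_r(\pi_n)$.
\medskip

No rate of convergence is needed. The following estimator satisfies (C) for all $r$, $h$ and $\pi_n\to0$, as is checked in Section 3.1. Estimate $\mu$ by the median. Estimate the standard deviations of $v_t$ and of $v_t-v_{t-k}$, $k\le p$, by the medians of $|y_t-\hat\mu|$ and $|y_t-y_{t-k}|$ divided by $\Phi^{-1}(3/4)$. These determine the autocovariances up to lag $p$, and the Yule--Walker equations give $\hat{\bm\beta}$ and $\hat\theta$. If the equations have no admissible solution, take any fixed value.

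\begin{Th}\label{exp}
Let $H_{1n}(h)$ and Condition (C) hold. Then for every $x$ and $\delta>0$
$$
\sup_{K\in\K_r(\pi_n)}\Prob\Big(n^{1/2}\big|[\hat G_n(x)-\hat G_n^*(x)]-[G_n(x)-G_n^*(x)]\big|>\delta\Big)\to0 .
$$
\end{Th}

The expansion in \cite{B1} contains a term due to the estimated mean and a shift $\gamma\Delta(x,\Pi)$ due to the outliers. Both are absent here, although $\pi_n$ and the estimation error may be much larger than $n^{-1/2}$.

\subsection{Pearson's chi-square type test for $H_\Phi$}

Take any cells $B_j=(x_{j-1},x_j]$, where $-\infty=x_0<\dots<x_m=\infty$ and $m\ge2$. Let $\bm f(x)$ be the vector with components
$$
f_j(x)=I(x\in B_j)-[\Phi(x_j)-\Phi(x_{j-1})],\qquad j=1,\dots,m-1,
$$
where $I(\cdot)$ is the indicator of an event. Put
$$
\bm D_i=\sum_{t\in J_i}[\bm f(\hat e_t)-\bm f(\hat e_t^*)],\qquad\hat{\bm\Sigma}_n=\sum_{i=1}^N\bm D_i\bm D_i^T .
$$
Thus $\sum_i\bm D_i$ is the difference between the forward and backward cell counts. For $\sigma\in\{-1,1\}^N$ let
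$$
\hat\chi_n^2(\sigma)=\Big(\sum_i\sigma_i\bm D_i\Big)^T\hat{\bm\Sigma}_n^+\Big(\sum_i\sigma_i\bm D_i\Big),
$$
where $^+$ is the Moore--Penrose inverse. The \emph{time-symmetrized Pearson statistic} is $\hat\chi_n^2=\hat\chi_n^2(1,\dots,1)$. We reject $H_\Phi$ when $\hat p_n\le\alpha$, where
\begin{equation}\label{pv}
\hat p_n=2^{-N}\big[\#\{\sigma:\hat\chi_n^2(\sigma)>\hat\chi_n^2\}+U\,\#\{\sigma:\hat\chi_n^2(\sigma)=\hat\chi_n^2\}\big]
\end{equation}
and $U$ is an independent uniform variable on $[0,1]$.

To describe the power, let $h_{[k]}$ be the coefficients of $h\in L^2(\Phi)$ in the orthonormal Hermite basis, and put
\begin{equation}\label{info}
\I(h,h')=\frac12\sum_{k\ge3}(1-\kappa_k)h_{[k]}h'_{[k]},\qquad\I(h)=\I(h,h).
\end{equation}
Let $\mathcal H$ be the linear span of $f_1,\dots,f_{m-1}$ and $\bm\Sigma=(4\I(f_i,f_j))_{i,j}$. A nonzero element of $\mathcal H$ is not a polynomial. So by \eqref{kappa} the matrix $\bm\Sigma$ is positive definite when $\bm\beta\ne0$. Put
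$$
\bm\delta(h)=\sum_{s\le0}\E_0\,h(e_s)[\bm f(e_0)-\bm f(e_0^*)],\qquad\lambda^2(h)=\bm\delta(h)^T\bm\Sigma^{-1}\bm\delta(h).
$$
The series converges by Lemma \ref{mix} below. Let $F_k(x,\lambda^2)$ be the noncentral chi-square d.f.\ with $k$ degrees of freedom, and $\chi_k(1-\alpha)$ the $(1-\alpha)$-quantile of the central one. Write
$$
W(\lambda^2)=1-F_{m-1}(\chi_{m-1}(1-\alpha),\lambda^2).
$$

\begin{Th}\label{main}
{\rm(i)} Let $H_\Phi$ hold, with arbitrary $\bm\beta$ and an arbitrary pilot estimator. There are $C,c>0$, depending only on $\bm\beta$ and $r$, such that for every $n$ with $N\ge1$
$$
\sup_{K\in\K_r}\ \sup_{0<\alpha<1}|\Prob(\hat p_n\le\alpha)-\alpha|\le Cne^{-cg}.
$$

{\rm(ii)} Let $\bm\beta\ne0$, and let $H_{1n}(h)$ and Condition (C) hold. Then, uniformly in $K\in\K_r(\pi_n)$,
$$
\sup_x|\Prob(\hat\chi_n^2\le x)-F_{m-1}(x,\lambda^2(h))|\to0,\qquad\Prob(\hat p_n\le\alpha)\to W(\lambda^2(h)).
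$$
In particular, under $H_\Phi$ the limit law is central chi-square.

{\rm(iii)} If $\bm\beta\ne0$ and $h\in L^2(\Phi)$, then
$$
0\le\I(h)-\lambda^2(h)\le\min_{h'\in\mathcal H}\int(h-h')^2d\Phi .
$$
\end{Th}

Let us compare this with Theorem 2.2 of \cite{B1} in the model \eqref{ao}. Part (ii) removes the noncentrality caused by the outliers. It also replaces $\gamma\le\Gamma$ by $\gamma=o(n^{1/2})$, uniformly in $\Pi$. Part (i) replaces \eqref{qual} by a finite-sample bound that is uniform in $\Pi$ and in $\gamma_n\in[0,1]$. For $g=\lceil n^{1/4}\rceil$ the bound is $O(\exp(-c'n^{1/4}))$.

Since $\pi_n\to0$ is arbitrary in (ii), a diagonal argument gives, for the median-based pilot estimator,
$$
\lim_{\pi\to0}\ \limsup_{n\to\infty}\ \sup_{K\in\K_r(\pi)}|\Prob(\hat p_n\le\alpha)-W(\lambda^2(h))|=0 .
$$
So the local power is qualitatively robust against a \emph{fixed} proportion of outliers.

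\subsection{Optimality of the test}

The bounds below hold for all tests $\psi_n$ based on $y_1,\dots,y_n$, even those that use the true $\vartheta_0$. They require only contamination of intensity $O(n^{-1/2})$. Define the guaranteed power of a sequence of tests by
$$
\underline W(h)=\inf_{r,\Gamma}\ \liminf_{n\to\infty}\ \inf_{K\in\K_r(\Gamma n^{-1/2})}\E\psi_n,
$$
where the expectation is under $H_{1n}(h)$.

\begin{Th}\label{opt}
{\rm(i)} Suppose that for all $r$ and $\Gamma$
\begin{equation}\label{lev}
\limsup_{n\to\infty}\ \sup_{K\in\K_r(\Gamma n^{-1/2})}\E_0\psi_n\le\alpha .
\end{equation}
Then for every bounded $h$ the power under $H_{1n}(h)$, with uncontaminated data, satisfies
$$
\limsup_{n\to\infty}\E\psi_n\le\Phi\big(\I(h)^{1/2}-\Phi^{-1}(1-\alpha)\big).
$$
If \eqref{lev} holds with irreversible schemes included, this upper limit is at most $\alpha$.

{\rm(ii)} Let $\bm\beta\ne0$, and suppose that $\limsup_n\E_0\psi_n\le\alpha$ for uncontaminated data. Then for every $\lambda>0$
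$$
\inf\{\underline W(h):h\in\mathcal H,\ \I(h)=\lambda^2\}\le W(\lambda^2).
$$
The test \eqref{pv} with the median-based pilot estimator attains equality for all $\lambda$.
\end{Th}

The bound in (i) is sharp. Let $\lambda(h)>0$, and use the one-sided statistic $\bm\delta(h)^T\bm\Sigma^{-1}\sum_i\sigma_i\bm D_i$ in \eqref{pv}. The proof of Theorem \ref{main} then gives the same level and the limiting power $\Phi(\lambda(h)-\Phi^{-1}(1-\alpha))$. By Theorem \ref{main}(iii), $\lambda^2(h)\to\I(h)$ as the cells are refined.

Thus $(1-\kappa_k)/2$ is exactly the fraction of the information in the $k$-th Hermite component that survives reversible contamination. For AR(1),
$$
\kappa_k=(-\beta_1)^k+(1-\beta_1^2)^k/(1-\beta_1^k).
$$
At $\beta_1=1/2$ the fraction for kurtosis ($k=4$) is $0.3$. A test that does not keep its level, such as that of \cite{B1}, can therefore be more powerful on clean data. Optimality refers to the class of reversible schemes, and we do not claim it within the narrower model \eqref{ao}. If $\bm\beta=0$, then $\I\equiv0$, so the condition $\bm\beta\ne0$ cannot be dropped from the statements on power.

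\subsection{Power under a large proportion of outliers}

A test with finitely many cells cannot detect all alternatives, so we add an omega-square type companion. Like the test of \cite{CCK}, it uses characteristic functions. Let $\|\cdot\|_2$ be the norm in $L^2$ of the standard normal law on $\mathbb R^{p+1}$, and put
$$
U_i(\bm x)=\sum_{t\in J_i}\big(e^{\mathrm i\bm x^TY_t}-e^{\mathrm i\bm x^T\rev{Y_t}}\big),\qquad\hat\omega_n^2(\sigma)=\Big\|\sum_i\sigma_iU_i\Big\|_2^2 .
$$
Define $\hat p_n^{\,\omega}$ by \eqref{pv} with $\hat\omega_n^2$ in place of $\hat\chi_n^2$. Let $\mathcal C$ be one of the following.
\begin{itemize}
\item[(A)] For fixed $r$ and $M$, the class of all schemes $y_t=v_t+w_t$ in which $w$ is stationary, reversible and independent of $v$, with $b_w(k)\le e^{1-k/r}$ and $\Prob(\max_{0\le t\le p}|w_t|\le M)\ge1/M$.
\item[(B)] A single scheme $y_t=K(v_t;\eta_t)$ with i.i.d.\ $\eta_t$ and $\sup_x\Prob(K(x;\eta_0)\ne x)<1/2$.
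\end{itemize}
For suitable $M$, class (A) contains the model \eqref{ao} for all $\Pi$ and all $\gamma_n\le\bar\gamma<1$. It also covers $\gamma_n=1$ with any fixed $\Pi$.

\begin{Th}\label{omni}
Theorem \ref{main}(i) holds for $\hat p_n^{\,\omega}$. If $\bm\beta\ne0$, then the following hold uniformly over $\mathcal C$.

{\rm(i)} For every fixed non-normal $G$, $\hat p_n^{\,\omega}=O_P(N^{-1})$.

{\rm(ii)} Suppose $h$ is not a.e.\ equal to a polynomial of degree at most two. Under $H(\tau_n,h)$ with $\tau_n\to0$ and $n\tau_n^2\to\infty$, we have $\hat p_n^{\,\omega}=O_P(N^{-1}+(n\tau_n^2)^{-1})$.
\end{Th}

The functions $h$ excluded in (ii) describe local changes of mean and variance. One may also combine the two tests, rejecting when $\hat p_n\le\alpha-N^{-1/2}$ or $\hat p_n^{\,\omega}\le N^{-1/2}$. The combined test has level at most $\alpha+2Cne^{-cg}$ and is still maximin. Under (A) or (B) it is consistent against every non-normal $G$.

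\section{Proofs}

Below $C$ and $c$ are positive constants that may change from line to line. We use the following standard properties of absolute regularity, see \cite{Br,Yu}.
\begin{itemize}
\item Variables bounded by one and separated by time $k$ have covariance at most $4b(k)$ in modulus.
\item The joint law of $N+1$ stretches, successively separated by time $k$, is within $Nb(k)$ in total variation of the product of their laws.
\item For a pair of independent sequences, $b$ is at most the sum of their coefficients.
\item For a stationary Markov chain, $b(k)$ is the mean total variation distance between the $k$-step transition law and the stationary law.
\end{itemize}

\subsection{Proof of Theorem \ref{exp}}

Fix $\rho>0$ with $h\ge-\rho$. Then $(1+\tau h)d\Phi=(1-\rho\tau)d\Phi+\rho\tau\,dH$, where $dH=(1+h/\rho)d\Phi$ is a probability law. We consider $0\le\tau\le1/(2\rho)$.

\begin{Lem}\label{mix}
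{\rm(a)} Under $H(\tau,h)$ we have $b_v(k)\le Ce^{-ck}$, uniformly in $\tau$.

{\rm(b)} Let $X=(v_{-k},\dots,v_k)$ with $k$ fixed. The series $\Lambda=\sum_{s\le k}\E_0(h(e_s)\mid X)$ converges absolutely in $L^1$, and
$$
\sup_{|\psi|\le1}|\E_\tau\psi(X)-\E_0\psi(X)-\tau\E_0\psi(X)\Lambda|=o(\tau),\qquad\tau\to0 .
$$
\end{Lem}

\begin{proof}
The vector $\bm u_t=\theta^{-1}(v_t-\mu,\dots,v_{t-p+1}-\mu)^T$ is a Markov chain,
$$
\bm u_t=\bm A\bm u_{t-1}+(e_t,0,\dots,0)^T,\qquad|\bm A^k|\le Ce^{-ck}.
$$
Its first moments are bounded uniformly in $\tau$. If $e_{t+1},\dots,e_{t+p}$ are standard normal, then given $\bm u_t=\bm x$ the vector $\bm u_{t+p}$ is normal, with mean $\bm A^p\bm x$ and a fixed nonsingular covariance. This has the following consequence.

\smallskip
$(*)$ Let two copies of the chain start at time $s$ from $\bm x$ and $\bm x'$. Suppose their innovations are independent over time, have the same laws in both copies, and are standard normal at times $t+1,\dots,t+p$, where $t\ge s$. Then the laws of the two trajectories from time $t+p$ on differ by at most $Ce^{-c(t-s)}|\bm x-\bm x'|$ in total variation.
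\smallskip

(a) Label each innovation by the component, $\Phi$ or $H$, from which it is drawn. Except with probability $Ce^{-ck}$, the interval $(k/2,k]$ contains $p$ consecutive labels $\Phi$. Apply $(*)$ with $s=0$ conditionally on the labels, and integrate over independent stationary $\bm x,\bm x'$.

(b) Let $P_\tau^s$ be the law of $X$ when $e_t$ has the perturbed law for $t\le s$ and is standard normal for $t>s$. Then $P_\tau^k$ is the law of $X$ under $H(\tau,h)$. By $(*)$, $P^s_\tau$ tends to the law under $H_\Phi$ as $s\to-\infty$. Write $P_\tau^s-P_\tau^{s-1}=\tau m_{s,\tau}$. The signed measure $m_{s,\tau}$ is $\rho$ times the difference of the two laws of $X$ obtained by drawing $e_s$ from $H$ and from $\Phi$. So by $(*)$ its total variation is at most $Ce^{-c|s|}$, uniformly in $\tau$. Summing over $s$, we see that the law of any fixed finite stretch of $v$ is within $O(\tau)$ of its law under $H_\Phi$.

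Now $m_{s,\tau}$ depends on $\tau$ only through the law of a fixed finite stretch of $v$ before time $s$, to which a bounded signed kernel is applied. Hence $m_{s,\tau}\to m_{s,0}$ in total variation. The measure $m_{s,0}$ has density $\E_0(h(e_s)\mid X)$ with respect to the law of $X$ under $H_\Phi$. Dominated convergence in $s$ completes the proof.
\end{proof}

By part (a), for every scheme of memory $r$,
\begin{equation}\label{by}
b_{(v,y)}(k)\le b_v(k-2r)+b_\eta(k)\le Ce^{-ck},\qquad k>2r .
\end{equation}
Under $H_\Phi$ the sequence $v$ is stationary Gaussian, so $\rev v$ has the law of $v$. For a reversible scheme, conditioning on $v$ gives
\begin{equation}\label{rev}
\rev y=\rev{K[v]}\overset d=K[\rev v]\overset d=K[v]=y .
\end{equation}

We now prove the theorem. Take any $K_n\in\K_r(\pi_n)$ and, at first, a nonrandom sequence $\vartheta_n\to\vartheta_0$. Put $\tau=n^{-1/2}$ and
$$
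F_\vartheta(a)=I(e(a;\vartheta)\le x)-I(e(\rev a;\vartheta)\le x),\qquad\zeta_t=F_{\vartheta_n}(Y_t)-F_{\vartheta_0}(V_t).
$$
Since $F_\vartheta(\rev a)=-F_\vartheta(a)$, relation \eqref{rev} and stationarity give $\E_0\zeta_0=0$ \emph{exactly}. Also $\E_0|\zeta_0|\to0$, because $Y_0\ne V_0$ with probability at most $(p+1)\pi_n$ and $e_0,e_0^*$ have continuous laws.

Averaging $\zeta_0$ or $|\zeta_0|$ over $\eta$ gives a function of the fixed stretch $v_{-p-r},\dots,v_r$, bounded by $2$. By Lemma \ref{mix}(b) and the integrability of $\Lambda$,
$$
\E_\tau\zeta_0=\tau\E_0\zeta_0\Lambda+o(\tau)=o(n^{-1/2}),\qquad\E_\tau|\zeta_0|\to0 .
$$
By \eqref{by}, $|\mathrm{cov}(\zeta_0,\zeta_k)|\le C\min(\E_\tau|\zeta_0|,e^{-c|k|})$, so the sum of these bounds over $k$ tends to zero. Therefore
\begin{equation}\label{rem}
n^{-1}\Big(\sum_{t\in J}\zeta_t\Big)^2+n^{-1}\sum_{i=1}^N\Big(\sum_{t\in J_i}\zeta_t\Big)^2
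\end{equation}
tends to zero in mean. The sequence $\vartheta_n$ was arbitrary, so the convergence is uniform over any neighbourhoods of $\vartheta_0$ that shrink to a point.

By \eqref{by}, replacing $\hat\vartheta_n$ by a copy independent of $(v,y)$ changes the joint law of $\hat\vartheta_n$ and $(V_t,Y_t)_{t\in J}$ by at most $Ce^{-cg}$. Conditioning on this copy and using (C), we find that \eqref{rem} with $\vartheta_n=\hat\vartheta_n$ tends to zero in probability. Its first term gives the theorem. \qed

\medskip
It remains to check (C) for the median-based estimator. By Lemma \ref{mix}(b) and $\pi_n\to0$, the law of $Y_0$ tends to the Gaussian law of $V_0$ under $H_\Phi$. By \eqref{by} and Chebyshev's inequality, the e.d.f.'s of $y_t$ and of $y_t-y_{t-k}$ over $t\le n_0$ then converge in probability to the corresponding normal d.f.'s, uniformly over $\K_r(\pi_n)$. So the medians converge. The Yule--Walker solution is continuous at the true autocovariances, and (C) follows.

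\subsection{Proof of Theorem \ref{main}}

(i) By \eqref{by}, the joint law of the pilot sample and the $N$ blocks is within $Nb_y(g+1)\le Cne^{-cg}$ of the product of their laws. (For $g<2r$ the claim is trivial after increasing $C$.) Under $H_\Phi$ the constants depend only on $\bm\beta$ and $r$.

By \eqref{rev} and stationarity, the product law is unchanged when any set of blocks is reversed. Reversing block $i$ turns the collection $\{Y_t\}_{t\in J_i}$ into $\{\rev{Y_t}\}_{t\in J_i}$. Hence it changes the sign of $\bm D_i$, and leaves $\hat\vartheta_n$ and the other $\bm D_j$ as they were. So under the product law $(\bm D_1,\dots,\bm D_N)$ is invariant under all changes of sign, and so is $\hat{\bm\Sigma}_n$. Given the orbit of $(\bm D_1,\dots,\bm D_N)$, the observed value $\hat\chi_n^2$ is a uniform draw from the list $\{\hat\chi_n^2(\sigma)\}$. Its randomized rank $\hat p_n$ is therefore exactly uniform on $[0,1]$. This proves (i).

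(iii) Under $H_\Phi$ the pair $(e_s,e_t^*)$ is standard bivariate normal with correlation $c_{t-s}$, where $c_j=0$ for $j<0$. For centred $h,h'\in L^2(\Phi)$, Mehler's formula gives
$$
\sum_s\E_0h(e_s)h'(e_0^*)=\sum_{k\ge1}\kappa_kh_{[k]}h'_{[k]} .
$$
Both $\{e_t\}$ and $\{e_t^*\}$ are i.i.d., and $\kappa_1=\kappa_2=1$. Hence
\begin{equation}\label{lrv}
\sum_t\E_0[h(e_0)-h(e_0^*)][h'(e_t)-h'(e_t^*)]=4\I(h,h'),
\end{equation}
and $\bm\delta(h)$ has components $2\I(h,f_j)$. So $\lambda^2(h)$ is the squared length of the projection of $h$ on $\mathcal H$ for the nonnegative form $\I$. That is, $\I(h)-\lambda^2(h)=\min_{h'\in\mathcal H}\I(h-h')$. It remains to use $|\kappa_k|\le1$.

(ii) Take any $K_n\in\K_r(\pi_n)$ and put $\bm D_i^0=\sum_{t\in J_i}[\bm f(e_t)-\bm f(e_t^*)]$. Applying \eqref{rem} at $x=x_1,\dots,x_{m-1}$ gives
\begin{equation}\label{or}
n^{-1/2}\sum_i(\bm D_i-\bm D_i^0)=o_P(1),\qquad n^{-1}\sum_i|\bm D_i-\bm D_i^0|^2=o_P(1).
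\end{equation}
Since $Nb_v(g+1)\to0$, the $\bm D_i^0$ may be treated as i.i.d. By Lemma \ref{mix}(b),
$$
\E\bm D_i^0=\ell n^{-1/2}(\bm\delta(h)+o(1)).
$$
Each autocovariance of $\bm f(e_t)-\bm f(e_t^*)$ tends to its value under $H_\Phi$, and at lag $k$ it is bounded by $Ce^{-c|k|}$. So \eqref{lrv} gives $\mathrm{Cov}(\bm D_i^0)=\ell(\bm\Sigma+o(1))$.

We have $|\bm D_i^0|\le C\ell=o(n^{1/2})$, so Lindeberg's theorem applies to $n^{-1/2}\sum_i\bm D_i^0$. The entries of $n^{-1}\sum_i\bm D_i^0\bm D_i^{0T}$ have variances $O(\ell^2/n)$, and the mean of this matrix tends to $\bm\Sigma$. Together with \eqref{or} and the Cauchy--Schwarz inequality, this yields
$$
n^{-1/2}\sum_i\bm D_i\overset d\to\mathcal N(\bm\delta(h),\bm\Sigma),\qquad n^{-1}\hat{\bm\Sigma}_n\overset P\to\bm\Sigma .
$$
The limit law of $\hat\chi_n^2$ follows. The convergence is uniform in $x$ because the limit d.f.\ is continuous.

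Now fix the data and let $\sigma$ be uniform on $\{-1,1\}^N$. Since $\max_i|\bm D_i|=o(n^{1/2})$ and $n^{-1}\hat{\bm\Sigma}_n\to\bm\Sigma$, Lindeberg's theorem shows that the conditional d.f.\ of $\hat\chi_n^2(\sigma)$ tends uniformly to $F_{m-1}(\cdot,0)$, in probability. Thus $\hat p_n=1-F_{m-1}(\hat\chi_n^2,0)+o_P(1)$, which gives the limiting power. \qed

\subsection{Proof of Theorem \ref{opt}}

We construct rare patches of outliers that imitate, or cancel, the time-symmetric part of the score of an alternative.

Let $P_0$ be the law of $(v_1,\dots,v_n)$ under $H_\Phi$. In this subsection $o_P$ refers to $P_0$, and $\tau=n^{-1/2}$. Let $a$ be a bounded function of finitely many $v_u$ with $\E_0a=0$, and let $a_t$ be its shifts, $a_0=a$. Put
$$
Z_n(a)=n^{-1/2}\sum_ta_t,\qquad\langle a,a'\rangle=\sum_{t\in\mathbb Z}\E_0a_0a'_t,\qquad\|a\|^2=\langle a,a\rangle .
$$
The first sum is over those $t$ for which $a_t$ depends on $v_1,\dots,v_n$ only. We identify a bounded $h$ with $h(e_0)$.

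Under $H_{1n}(h)$ the density of $(v_1,\dots,v_n)$ with respect to $P_0$ is
$$
\Lambda_n=\Lambda^0\prod_{u=p+1}^n(1+\tau h(e_u)).
$$
Here $\Lambda^0$ is the density ratio of $(v_1,\dots,v_p)$, and it tends to one by Lemma \ref{mix}(b). Hence
\begin{equation}\label{lan}
\ln\Lambda_n=Z_n(h)-\tfrac12\|h\|^2+o_P(1).
\end{equation}

Fix $L\in\mathbb N$, and define the integer intervals and the number
$$
T_t=[t-p-L,\,t+L],\qquad\bar T_t=[t-2p-L,\,t+L+p],\qquad R=2L+3p .
$$
Under $H_\Phi$, the conditional law of $(v_u)_{u\in T_t}$ given all other $v_u$ is Gaussian and depends only on the values in $\bar T_t\setminus T_t$. Let $\E^t$ denote integration with respect to this law. A \emph{patch function} is a bounded function $s$ of $(v_u)_{u\in\bar T_0}$ with $\E^0s\equiv0$. It is \emph{symmetric} if reversing its argument leaves it unchanged.

\begin{Lem}\label{patch}
For every patch function $s$ there are $r,\Gamma$ and schemes $K_n$, of memory $r$ and intensity at most $\Gamma n^{-1/2}$, with the following property. For every bounded $h$, the law of $(y_1,\dots,y_n)$ under $H_{1n}(h)$ and $K_n$ is within $o(1)$ in total variation of a law whose density with respect to $P_0$ is
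$$
\exp\{Z_n(h+s)-\tfrac12\|h+s\|^2+o_P(1)\}.
$$
If $s$ is symmetric, the schemes are reversible.
\end{Lem}

\begin{proof}
\emph{Construction.} We may assume that $n$ is large. Take $\varrho>\sup|s|$ and define $q\in(0,1)$ by $q(1-q)^{-R-1}=\varrho\tau$. Let $A\subset\mathbb Z$ be the stationary renewal set in which every point is followed by $R$ blocked sites, and every unblocked site belongs to $A$ with probability $q$. The intervals $\bar T_t$, $t\in A$, are disjoint. Independently for each $t\in A$, replace $(v_u)_{u\in T_t}$ by a draw from the density $1+s_t/\varrho$ with respect to the Gaussian conditional law above. Leave all other observations unchanged.

This is a scheme \eqref{scheme}. For $\eta_t$ take the record of the points of $A$ within distance $R$ of $t$, together with independent uniform variables attached to them. The number of blocked sites remaining is a Markov chain. From any state it is at $0$ after $R$ steps with probability at least $(1-q)^R\ge1/2$. So $b_\eta$ decays geometrically, uniformly in $n$. The intensity is at most $|T_0|\,q\le|T_0|\,\varrho\tau$.

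Reflection $u\mapsto-u$ maps $T_t$ onto $T_{p-t}$ and preserves the Gaussian conditional law, and $p-A$ has the law of $A$. So the scheme is reversible if $s$ is symmetric.

\emph{The density.} With probability $1-O(\tau)$, $A$ has no points in $[1-R,R]$ or $[n-R+1,n+R]$. Condition on this event. Then $A\cap[R+1,n-R]$ equals a given set $S$ with gaps larger than $R$ with probability proportional to $q^{|S|}(1-q)^{-(R+1)|S|}=(\varrho\tau)^{|S|}$.

The factors of $\Lambda_n$ that involve the coordinates in $T_t$ form the product
$$
\Pi_t=\prod_{u=t-p-L}^{t+L+p}(1+\tau h(e_u)),
$$
which depends only on the coordinates in $\bar T_t$. Given $S$, integrate out the replaced coordinates and insert the new ones. We find that $(y_1,\dots,y_n)$ has density
$$
\Lambda_n\prod_{t\in S}\Big(1+\frac{s_t}\varrho\Big)\frac{\E^t\Pi_t}{\Pi_t}
$$
with respect to $P_0$. For numbers $x_t$, $R+1\le t\le n-R$, let $\mathcal Z(x)=\sum_S\prod_{t\in S}x_t$, the sum being over all sets with gaps larger than $R$. Averaging over $S$ gives the density $\Lambda_n\mathcal Z(x)/\mathcal Z(x^0)$, where $x_t^0=\varrho\tau$ and
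$$
x_t=\tau(\varrho+s_t)\frac{\E^t\Pi_t}{\Pi_t}=\tau(\varrho+s_t)+\tau^2(\varrho+s_t)(\E^t\Xi_t-\Xi_t)+O(\tau^3).
$$
Here $\Xi_t=\sum_{u=t-p-L}^{t+L+p}h(e_u)$, and the remainder is uniform.

\emph{Expansion.} We need the first two terms of the cluster expansion of a hard-core gas, which in one dimension are elementary. Let $\mathcal Z_t$ be the sum restricted to sets with no point beyond $t$, and put $x_t=0$ for $t\le R$. Then $\mathcal Z_t=\mathcal Z_{t-1}+x_t\mathcal Z_{t-R-1}$. So the ratios $k_t=\mathcal Z_t/\mathcal Z_{t-1}\ge1$ satisfy
$$
k_t=1+x_t/(k_{t-1}\cdots k_{t-R}).
$$
As $0\le x_t\le C\tau$, this gives first $k_t=1+x_t+O(\tau^2)$ and then
$$
\ln k_t=x_t-\tfrac12x_t^2-x_t(x_{t-1}+\dots+x_{t-R})+O(\tau^3).
$$
Summing over $t$,
$$
\ln\mathcal Z(x)=\sum_tx_t-\frac12\sum_{|t-t'|\le R}x_tx_{t'}+O(n^{-1/2}),
$$
and the same holds for $x^0$. By the ergodic theorem and $\E_0s=0$,
$$
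\ln\frac{\mathcal Z(x)}{\mathcal Z(x^0)}=Z_n(s)+\E_0(\varrho+s)(\E^0\Xi_0-\Xi_0)-\frac12\sum_{|t|\le R}\E_0s_0s_t+o_P(1).
$$
The function $s$ is orthogonal to every function of the coordinates outside $T_0$. Hence the second term equals $-\E_0s\,\Xi_0=-\langle s,h\rangle$, and the last sum equals $\|s\|^2$. Adding \eqref{lan} proves the lemma.
\end{proof}

For a bounded centred function $a$ of $V_0$ put $a^L=a-\E^0a$. This is a patch function, and it is symmetric if $a$ is. We claim that
\begin{equation}\label{appr}
\|a^L-a\|\to0,\qquad L\to\infty .
\end{equation}
Indeed, the law of $V_0$ and the coordinates outside $T_0$ is within $3b_v(L+1)$ of the product of their laws. So the bounded variable $\E^0a$ has first absolute moment at most $Ce^{-cL}$. Its autocovariance at lag $k$ is then at most $C\min(e^{-cL},e^{-c(|k|-R)})$ in modulus, and the sum over $k$ tends to zero.

By the central limit theorem for bounded mixing sequences \cite{I}, the $Z_n(a)$ are jointly asymptotically normal under $P_0$, with covariances $\langle a,a'\rangle$. Consider laws with log-densities $Z_n(a)-\frac12\|a\|^2+o_P(1)$, where $a$ runs over a finite-dimensional space. They converge to the Gaussian shift experiment on that space with norm $\|\cdot\|$. By Prokhorov's theorem and Le Cam's third lemma, every sequence of tests has a subsequence whose power functions converge, at all $a$, to the power function of a test in the limit experiment; see \cite[Chapter 15]{vdV}.

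Put $h^\pm=\frac12[h(e_0)\pm h(e_0^*)]$. Then $h=h^++h^-$, the function $h^+$ is symmetric, and $\|h^-\|^2=\I(h)$ by \eqref{lrv}.

(i) Take $s=(h^+)^L$. By Lemma \ref{patch}, $H_\Phi$ under the reversible schemes $K_n$ corresponds to the point $s$ of the limit experiment. By \eqref{lan}, the uncontaminated alternative corresponds to the point $h$. Condition \eqref{lev} and the Neyman--Pearson lemma bound every limit point of the power by
$$
\Phi(\|h-s\|-\Phi^{-1}(1-\alpha)).
$$
By \eqref{appr}, $\|h-s\|^2\to\I(h)$ as $L\to\infty$. If irreversible schemes are admitted, take $s=h^L$ instead; then $\|h-s\|\to0$.

(ii) For $h=\bm a^T\bm f$ take $s=-(h^+)^L$. The uncontaminated hypothesis corresponds to the point $0$. The alternative $H_{1n}(h)$ under the reversible schemes of Lemma \ref{patch} corresponds to the point $h-(h^+)^L$, which is linear in $\bm a$. Its squared norm is $\bm a^T\bm\Sigma_L\bm a$, where $\bm\Sigma_L\to\bm\Sigma/4$ by \eqref{appr}.

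Given $\epsilon>0$, choose $L$ with $0<\bm\Sigma_L\le(1+\epsilon)\bm\Sigma/4$. The limit experiment $\mathcal N(\bm a,\bm\Sigma_L^{-1})$ is obtained from $\mathcal N(\bm a,4\bm\Sigma^{-1}/(1+\epsilon))$ by adding independent noise. In the latter experiment, the classical maximin property of the chi-square test \cite{LR} says that a level $\alpha$ test of $\bm a=0$ has power at most $W((1+\epsilon)\lambda^2)$ at some point of the ellipsoid $\bm a^T\bm\Sigma\bm a/4=\lambda^2$. This ellipsoid is the set $\I(h)=\lambda^2$. For the corresponding $h$, the power of $\psi_n$ along our subsequence has limit at most $W((1+\epsilon)\lambda^2)$. Hence $\underline W(h)\le W((1+\epsilon)\lambda^2)$, and we let $\epsilon\to0$.

For the test \eqref{pv}, Theorem \ref{main} gives $\underline W(h)=W(\I(h))$ for all $h\in\mathcal H$. \qed

\subsection{Proof of Theorem \ref{omni}}

Reversing block $i$ changes the sign of $U_i$, so the proof of Theorem \ref{main}(i) applies unchanged. Now let $\bm\beta\ne0$. Put $\Delta(\bm x)=\ell^{-1}\E U_1(\bm x)$, and let $d(\bm x)$ be the same quantity for uncontaminated data. In case (ii), Lemma \ref{mix}(b) shows that $d/\tau$ converges uniformly to a function $d'$ as $\tau\to0$. Both $d$ and $d'$ are Fourier transforms of finite signed measures.

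\emph{Step 1. In case (i) $d$, and in case (ii) $d'$, does not vanish identically in any neighbourhood of the origin.}

We use a standard argument from characterization theory, cf.\ \cite{KLR}. Suppose that $\psi(x)=o(x^2)$ and $\psi(x)=\sum_j\psi(c_jx)$ near zero. Put $M(\delta)=\sup_{0<|x|\le\delta}|\psi(x)|/x^2$. Since $\kappa_2=1$, for small $\delta$ we have
$$
M(\delta)\le M(c_*\delta)\le M(c_*^2\delta)\le\dots\to0 .
$$
So $\psi=0$ near zero. We also use the fact that a characteristic function which agrees near zero with an entire function agrees with it everywhere \cite{Lu}.

In case (i) let $\theta^2$ be the variance of $G$. For $\bm b=\theta^{-1}(-\beta_p,\dots,-\beta_1,1)^T$ we have $\bm b^TV_0=\nu/\theta+e_0$ and $\bm b^T\rev{V_0}=\nu/\theta+e_0^*$. If $\phi$ is the characteristic function of $e_0$, then
$$
d(x\bm b)=e^{\mathrm ix\nu/\theta}\Big[\phi(x)-\prod_j\phi(c_jx)\Big].
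$$
If this vanishes near zero, the argument above applies to $\psi(x)=\ln\phi(x)+x^2/2$, and $G$ is normal.

In case (ii), put $\chi(x)=e^{x^2/2}\int e^{\mathrm ixz}h(z)\,d\Phi(z)$. Then
$$
d'(x\bm b)=e^{\mathrm ix\nu/\theta-x^2/2}\Big[\chi(x)-\sum_j\chi(c_jx)\Big].
$$
Write $\chi(x)=a_1x+a_2x^2+\psi(x)$ with $\psi(x)=o(x^2)$. If $d'$ vanishes near zero, then $\kappa_1=\kappa_2=1$ shows that $\psi$ satisfies the equation above. So the characteristic function of $H$ equals $e^{-x^2/2}[1+(a_1x+a_2x^2)/\rho]$ near zero, and hence everywhere. Then $h$ is a polynomial of degree at most two, which was excluded.

\emph{Step 2. Uniformly over $\mathcal C$, $\|\Delta\|_2\ge c$ in case (i), and $\|\Delta\|_2\ge c\tau$ for small $\tau$ in case (ii).}

For class (A), let $\phi_w$ be the characteristic function of $\bm w=(w_0,\dots,w_p)$. Since $w$ is reversible, $\Delta=\phi_wd$. Let $k$ be $|d|^2$ or $|d'|^2$ multiplied by the standard normal density. It suffices to bound $\int|\phi_w|^2k\,d\bm x$ away from zero.

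Suppose this integral tends to zero along a sequence of schemes. The function $|\phi_w|^2$ is the characteristic function of $\bm w-\bm w'$, where $\bm w'$ is an independent copy of $\bm w$. Along a subsequence the laws of $\bm w-\bm w'$ converge vaguely to a measure of total mass at least $M^{-2}$. Let $\hat m$ be its Fourier transform. By Parseval's identity and the Riemann--Lebesgue lemma,
$$
\int|\phi_w|^2k_1\,d\bm x\to\int\hat m\,k_1\,d\bm x\qquad\text{for all }k_1\in L^1 .
$$
So $\hat m\ge0$ and $\int\hat m\,k\,d\bm x=0$. But $\hat m$ is continuous and $\hat m(0)>0$, so $k$ vanishes near the origin. This contradicts Step 1.

For (B), the kernel taking $v_t$ to $y_t$ has the form $(1-\bar\gamma)\mathrm{Id}+\bar\gamma\mathsf K'$, where $\mathsf K'$ is a Markov kernel and $\bar\gamma<1/2$. Applied to one coordinate, it multiplies the total variation of a signed measure by at least $1-2\bar\gamma$. Applied to all $p+1$ coordinates, it is therefore injective, and it commutes with reversal. So $\Delta$ in case (i), and the uniform limit of $\Delta/\tau$ in case (ii), is the Fourier transform of a nonzero measure. Hence its norm is positive.

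\emph{Step 3.} Markov's inequality with respect to $\sigma$ gives
\begin{equation}\label{mk}
\hat p_n^{\,\omega}\le\sum_i\|U_i\|_2^2\Big/\Big\|\sum_iU_i\Big\|_2^2 .
\end{equation}

In case (i) we have $\E\|U_1/\ell-\Delta\|_2\to0$ uniformly over $\mathcal C$. For (B) this is the ergodic theorem. For (A), condition on $v$. The mixing of $w$ allows us to replace the factors due to $w$ by their mean $\phi_w$, with mean square error $O(1/\ell)$. Then apply the ergodic theorem to $v$. By Step 2, $\|\sum_iU_i\|_2\ge cN\ell$ with probability tending to one. Since $\|U_i\|_2\le2\ell$, inequality \eqref{mk} gives (i).

In case (ii), \eqref{by} gives
$$
\E\Big\|\sum_iU_i-N\ell\Delta\Big\|_2^2\le CN\ell,\qquad\E\sum_i\|U_i\|_2^2\le N\ell^2\|\Delta\|_2^2+CN\ell .
$$
By Step 2, $N\ell\|\Delta\|_2^2\ge cn\tau_n^2\to\infty$. So the denominator in \eqref{mk} exceeds $(N\ell\|\Delta\|_2)^2/4$ with probability tending to one, and (ii) follows. \qed

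\end{document}
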